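\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dep}{\operatorname{dep}}
\newcommand{\two}{\operatorname{two}}
\newcommand{\link}{\operatorname{link}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\ACzero}{\mathrm{AC}^0}
\newcommand{\struct}{\mathcal{M}}
\newcommand{\zero}{\mathsf{zero}}
\newcommand{\odd}{\mathsf{odd}}
\newcommand{\even}{\mathsf{even}}

\title{Coherence-Levels of Disjunctions of Dependence Atoms\\ and of Their Conjunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
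\maketitle

\begin{abstract}
A formula of dependence logic is $k$-coherent if every team that violates it has a violating sub-team with at most $k$ rows. The least such $k$ is its coherence-level. Fr\"ohlich, Kolaitis, and Meier classified the coherent disjunctions of two dependence atoms, and we determine how far such a classification extends.
A disjunction of $n$ dependence atoms is coherent exactly when the left-hand sides of its atoms form a chain. The largest coherence-level of such a disjunction is the $n$-th term of the doubly exponential sequence $2,6,42,1806,\dots$; for two atoms, this corrects the previously stated value~$4$. When distinct atoms have distinct right-hand sides, we give an exact formula for the coherence-level.
For conjunctions, no effective classification exists. Already for conjunctions of unary dependence atoms and of disjunctions of two such atoms, coherence and first-order definability are $\Sigma^0_2$-complete, and $k$-coherence is undecidable for every $k\ge 6$. The finite coherence-levels of these formulas have no bound that is computable, even from the halting problem.
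For arbitrary quantifier-free formulas over relational vocabularies, with negated equalities allowed, $k$-coherence is decidable if and only if $k=1$. This answers a question of Barlag et al.
\end{abstract}

\section{Introduction}

When a database relation violates a functional dependency, two of its rows suffice to show it. Dependence logic, introduced by V\"a\"an\"anen~\cite{Vaananen}, builds more flexible constraints from functional dependencies, and their violations can be much harder to exhibit. Its formulas are evaluated on \emph{teams}, that is, on sets of assignments, which we think of as rows. The \emph{dependence atom} $\dep(X,y)$ states that the values of the variables in $X$ determine the value of $y$. A team satisfies $\varphi\lor\psi$ if it can be split into a part that satisfies $\varphi$ and a part that satisfies $\psi$. For example, in a table of shipments, the formula
\[
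\dep(\mathrm{region},\mathrm{carrier})\lor\dep(\{\mathrm{region},\mathrm{store}\},\mathrm{depot})
\]
says that each region has a default carrier, and that the remaining shipments to each store of the region come from a single depot.

Kontinen~\cite{Kontinen} called a formula \emph{$k$-coherent} if each of its violations is witnessed by $k$ rows. The least such $k$ is the \emph{coherence-level}, and the formula is \emph{incoherent} if there is none. He proved that coherent quantifier-free formulas are first-order definable, that the disjunction of $m$ copies of one atom is $(m+1)$-coherent, and that $\dep(x,y)\lor\dep(z,u)$ is incoherent.

Fr\"ohlich, Kolaitis, and Meier~\cite{FKM} proposed disjunctions of two dependence atoms as database integrity constraints. They showed that the model checking problem of such a disjunction is NL-complete, L-complete, or first-order definable. The last case coincides with coherence, and it occurs exactly when one left-hand side contains the other. All coherence-levels stated in that paper for such disjunctions are $3$ or~$4$.

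Barlag et al.~\cite{Aspects} then proved that a quantifier-free formula is coherent if and only if it is first-order rewritable over all structures. They also showed that, for $k\ge2$, deciding $k$-coherence is non-arithmetical for formulas with quantifiers and co-recursively enumerable for quantifier-free formulas. They left open whether the quantifier-free problem is decidable.

\paragraph{Contributions.}
The classification in~\cite{FKM} can be extended in two directions: a constraint may have more than two disjuncts, and a schema may have more than one constraint. We determine how large coherence-levels can be in both cases.

Call a disjunction of dependence atoms \emph{nested} if the left-hand sides of its atoms form a chain under inclusion. We prove that a disjunction of any number of atoms is coherent if and only if it is nested. Define
\[
\lambda_0=1,\qquad \lambda_{n+1}=\lambda_n(\lambda_n+1),
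\]
so that the numbers $\lambda_n+1$ form Sylvester's sequence. The largest coherence-level of a nested disjunction of $n$ atoms is exactly $\lambda_n$. Thus a violation of a first-order definable disjunction of five functional dependencies may have no witness with fewer than $3{,}263{,}442$ rows. This follows from a product formula that bounds the coherence-level of every nested disjunction, and that is exact when distinct atoms have distinct right-hand sides.

In particular, the shipment constraint above has coherence-level $\lambda_2=6$. The value $4$ stated in \cite[Thm.~23\,(1.), (3.) and Lemma~28]{FKM} has to be replaced by $6$. This correction does not affect the complexity classification in~\cite{FKM}, which only needs these formulas to be coherent.

For the second direction, call a formula a \emph{unary Krom formula} if it is a conjunction of unary dependence atoms and of disjunctions of two unary dependence atoms. Each conjunct is either a functional dependency or one of the six formulas in \cite[Table~1]{FKM}, up to renaming. We prove the following about these formulas.
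\begin{itemize}
\item Coherence is $\Sigma^0_2$-complete, and so is first-order definability of the model checking problem.
\item For every fixed $k\ge6$, $k$-coherence is $\Pi^0_1$-complete.
\item The coherence-level of a coherent formula with $n$ conjuncts is not bounded by any function of $n$ that is computable from the halting problem.
\end{itemize}
This answers the question of Barlag et al.\ without using relation symbols or equalities. Once equalities and their negations are allowed, $k$-coherence is undecidable for every $k\ge2$. This is optimal, since $1$-coherence is decidable for quantifier-free formulas over relational vocabularies. Table~\ref{tab:results} gives an overview.

Our upper bound on coherence-levels uses Alon's version~\cite{Alon} of the set-pair inequality of Bollob\'as~\cite{Bollobas}, and the matching construction iterates its extremal example. A nested disjunction can be written with a linear quantifier prefix, so its coherence, without a bound, also follows from~\cite{Aspects}. Chains of left-hand sides are known from the counting of database repairs~\cite{LKW}. The undecidability proof follows a plan familiar from Datalog boundedness~\cite{GMSV}: long witnesses encode computations, and incorrect encodings contain short witnesses. The difficulty here is that a unary Krom formula cannot name a value, compare two columns, or restrict a dependency to specified rows. We overcome it by forcing three reference rows into every large minimal violation.

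\begin{table}
\centering
\begin{tabular}{lll}
\toprule
Formulas & Coherence & Largest finite coherence-level\\
\midrule
two unary disjuncts & iff nested \cite{FKM} & $4$ \cite{FKM}\\
two disjuncts & iff nested \cite{FKM} & $6$ (Cor.~\ref{cor:two})\\
$n$ disjuncts & iff nested (Thm.~\ref{thm:classification}) & $\lambda_n$ (Cor.~\ref{cor:sylvester})\\
\midrule
unary Krom & $\Sigma^0_2$-complete (Thm.~\ref{thm:krom}) & no computable bound (Thm.~\ref{thm:krom})\\
\bottomrule
\end{tabular}
\caption{Disjunctions of dependence atoms (top) and unary Krom formulas (bottom).}
\label{tab:results}
\end{table}

\section{Preliminaries}

We only need the quantifier-free part of dependence logic; see~\cite{Vaananen} for the full logic. We write $[n]=\{1,\dots,n\}$, and all vocabularies are relational.

Fix a finite set $V$ of variables that contains those of the formula under consideration. A \emph{row} is an assignment of values to $V$, and a \emph{team} is a set of rows. We write $T[v]$ for the set of values that $v$ takes in the team $T$. A \emph{$v$-class} of $T$ is the set of all its rows with one of these values.

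A \emph{dependence atom} has the form $\dep(X,y)$, where $X$ is a set of variables and $y\notin X$. We call $X$ its \emph{left-hand side} and $y$ its \emph{right-hand side}. The atom is \emph{unary} if $|X|=1$, and it is written $\dep(y)$ if $X=\emptyset$. As in~\cite{Aspects}, quantifier-free formulas are built with $\land$ and $\lor$ from dependence atoms and first-order literals, including negated equalities.

Let $T$ be a team with values in a structure $\struct$. It satisfies a literal if each of its rows does. It satisfies $\dep(X,y)$ if any two rows that agree on $X$ agree on $y$. It satisfies $\varphi\land\psi$ if it satisfies both conjuncts, and $\varphi\lor\psi$ if $T=T_1\cup T_2$ with $T_1\models\varphi$ and $T_2\models\psi$. Satisfaction passes to sub-teams~\cite[Prop.~3.10]{Vaananen}. We allow the empty disjunction, which only the empty team satisfies. The model checking problem $\MC(\varphi)$ asks whether a given finite structure and team satisfy $\varphi$.

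\paragraph{Coherence.}
We read ``$k$-element sub-team'' in the definition from~\cite{Kontinen} as ``sub-team with at most $k$ rows''.

\begin{definition}
Let $k\ge1$. A quantifier-free formula $\varphi$ is \emph{$k$-coherent} if, in every structure, every team that violates $\varphi$ has a sub-team with at most $k$ rows that violates $\varphi$. It is \emph{coherent} if this holds for some $k$, and the least such $k$ is its \emph{coherence-level}. An \emph{obstruction} of $\varphi$ is a finite team that violates $\varphi$ and whose proper sub-teams all satisfy $\varphi$.
\end{definition}

\begin{lemma}\label{lem:basic}
Let $\varphi$ be a quantifier-free formula.
\begin{enumerate}[(1.)]
\item $\varphi$ is $k$-coherent if and only if all its obstructions have at most $k$ rows.
\item If $\varphi$ is a conjunction, then an obstruction of $\varphi$ is an obstruction of every conjunct that it violates.
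\item Suppose that $\varphi$ contains no first-order literals. Renaming the values injectively in each column separately does not affect satisfaction. If $T_1$ and $T_2$ satisfy $\varphi$, and no row of $T_1$ agrees with a row of $T_2$ on the left-hand side of an atom, then $T_1\cup T_2\models\varphi$. Hence an obstruction is constant on every variable that belongs to all left-hand sides.
\end{enumerate}
\end{lemma}
\begin{proof}
By compactness, a violating team has a finite violating sub-team~\cite[Thm.~25]{Aspects}, so it contains an obstruction. This gives (1.). Part (2.) holds by definition. The first two claims of (3.) follow by induction on $\varphi$, and the last follows by splitting the obstruction according to the value of the variable.
\end{proof}

By part (1.), $k$-coherence is a $\Pi^0_1$ property of $\varphi$ and $k$, as shown in~\cite{Aspects}. Consequently, coherence is a $\Sigma^0_2$ property. We also use the following two results.

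\begin{proposition}[{\cite[Thm.~4.9]{Kontinen}}]\label{prop:fo}
If a quantifier-free formula $\varphi$ is coherent, then $\MC(\varphi)$ is first-order definable, and hence in $\ACzero$.
\end{proposition}

\begin{proposition}[\cite{Alon}]\label{prop:alon}
Let $G$ be a finite set, and let $d_g,m_g$ be positive integers for $g\in G$. Let $A_g^j,B_g^j$, for $g\in G$ and $j\in[\ell]$, be sets with $|A_g^j|\le d_g$ and $|B_g^j|\le m_g$. Suppose that $A_g^j\cap B_g^j=\emptyset$ for all $g$ and $j$, and that for all $j\ne j'$ there is a $g$ with $A_g^j\cap B_g^{j'}\ne\emptyset$. Then
$\ell\le\prod_{g\in G}\binom{d_g+m_g}{m_g}$.
\end{proposition}

\section{Coherence-levels}\label{sec:levels}

In this section, we bound the obstructions of nested disjunctions and construct obstructions that meet the bound. The smallest instance of the construction already has more than four rows.

\begin{example}\label{ex:six}
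Consider the team whose six rows are the columns of the following array:
\[
\begin{array}{c|cccccc}
x&1&1&2&2&3&3\\
y&2&3&1&3&1&2\\
z&2&3&1&3&1&2
\end{array}
\]
A non-empty part that satisfies $\dep(y)$ has a single $y$-value $a$. It misses both rows with $x=a$, and these violate $\dep(x,z)$. Now delete a row with $x=a$, and put the rows with $y=a$ into the first part. The remaining rows have distinct $x$-values. So the team is an obstruction of $\dep(y)\lor\dep(x,z)$, and also of $\dep(y)\lor\dep(x,y)$.
\end{example}

Let $\varphi$ be a nested disjunction that consists of $m_g\ge1$ copies of $\dep(X_g,y_g)$ for each $g$ in a finite index set $G$. Starting with the largest left-hand sides, define
\[
d_g=\prod_{h\colon X_g\subsetneq X_h,\ y_g\notin X_h}N_h,
\qquad\qquad
N_g=\binom{d_g+m_g}{m_g}.
\]
For $v\in V$, put
\[
N(\varphi)=\prod_{g\in G}N_g,
\qquad\qquad
N(\varphi,v)=\prod_{g\colon v\notin X_g}N_g .
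\]

Both bounds are proved by induction on the number of distinct left-hand sides. The base case is the empty disjunction. Its obstructions are the single rows, and all products equal $1$.

For the induction step, let $X$ be the smallest left-hand side, let $G_0=\{g\mid X_g=X\}$, and let $\varphi'$ be the disjunction of the other atoms. With $K=\prod_{g\in G_0}N_g$, the definitions give
\[
N(\varphi)=K\cdot N(\varphi'),\qquad
N(\varphi,v)=\begin{cases}1&\text{if }v\in X,\\ K\cdot N(\varphi',v)&\text{if }v\notin X,\end{cases}
\qquad d_g=N(\varphi',y_g)\text{ for }g\in G_0 .
\]
A \emph{selection} is a tuple $B=(B_g)_{g\in G_0}$ of sets with $|B_g|\le m_g$. It \emph{hits} a team $S$ if $S[y_g]\cap B_g\neq\emptyset$ for some $g\in G_0$. On a team that is constant on $X$, each copy of $\dep(X,y_g)$ can take the rows with one value of $y_g$. Therefore, if $T$ is finite and constant on $X$, then
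\begin{equation}\label{eq:hit}
T\models\varphi\quad\text{iff}\quad\text{some selection hits every obstruction of $\varphi'$ contained in $T$.}
\end{equation}

\begin{lemma}\label{lem:upper}
Every obstruction $T$ of $\varphi$ satisfies $|T|\le N(\varphi)$, and $|T[v]|\le N(\varphi,v)$ for all $v\in V$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic}, $T$ is constant on $X$. By~\eqref{eq:hit}, there is an inclusion-minimal family $S_1,\dots,S_\ell\subseteq T$ of obstructions of $\varphi'$ such that no selection hits all of them. Their union violates $\varphi$, again by~\eqref{eq:hit}, so it equals $T$.

By minimality, for each $j$ there is a selection $B^j$ that hits every member other than $S_j$. It cannot hit $S_j$ as well. The induction hypothesis gives $|S_j[y_g]|\le d_g$ for $g\in G_0$. Proposition~\ref{prop:alon}, with $A^j_g=S_j[y_g]$, now yields $\ell\le K$. The bounds on $|T|$ and on $|T[v]|$ for $v\notin X$ follow by adding up the bounds for the $S_j$.
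\end{proof}

\begin{lemma}\label{lem:lower}
Suppose that the variables $y_g$, $g\in G$, are pairwise distinct. Then $\varphi$ has an obstruction $T$ with $|T|=N(\varphi)$, and with $|T[v]|=N(\varphi,v)$ for every $v\in V$ that is not a right-hand side in $\varphi$.
\end{lemma}
\begin{proof}
Let $S$ be such an obstruction of $\varphi'$. It is constant on $X$. For $g\in G_0$, the variable $y_g$ is not a right-hand side in $\varphi'$, so $|S[y_g]|=d_g$. If $\varphi'$ is non-empty, fix a variable $v^*\notin X$ that belongs to all its left-hand sides.

There are $K$ tuples $A=(A_g)_{g\in G_0}$ in which each $A_g$ is a $d_g$-element subset of $[d_g+m_g]$. For each of them, we form a copy $S_A$ of $S$ by renaming values injectively, column by column:
\begin{itemize}
\item the variables in $X$ get the value $0$;
\item for $g\in G_0$, the variable $y_g$ gets the set of values $A_g$, unless it is $v^*$;
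\item all other variables, including $v^*$, get values that occur in no other copy.
\end{itemize}
Let $T$ be the union of the copies. They are pairwise disjoint, and they are the only obstructions of $\varphi'$ in $T$. Indeed, if $\varphi'$ is empty, then the copies are distinct single rows. Otherwise, distinct copies differ on $v^*$, while every obstruction of $\varphi'$ is constant on $v^*$.

The claimed cardinalities hold by construction. By~\eqref{eq:hit}, it remains to show that no selection hits all copies, and that for each $A$ some selection hits all copies other than $S_A$.

\emph{Case 1: no $y_g$ with $g\in G_0$ is $v^*$.} Given a selection $B$, choose each $A_g$ disjoint from $B_g$. Then $B$ does not hit $S_A$. Given $A$, the selection $B_g=[d_g+m_g]\setminus A_g$ hits all other copies.

\emph{Case 2: $v^*=y_h$ with $h\in G_0$.} Here $d_h=1$. Fixing $A_g$ for all $g\ne h$ therefore leaves $m_h+1$ copies, each with its own single value of $y_h$. Given $B$, choose $A_g$ disjoint from $B_g$ for $g\ne h$. The set $B_h$ misses one of the $m_h+1$ remaining copies, so this copy is not hit. Given $A$, put $B_g=[d_g+m_g]\setminus A_g$ for $g\ne h$. Besides $S_A$, only $m_h$ copies are not yet hit, and we let $B_h$ consist of their values of $y_h$.
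\end{proof}

Lemmas~\ref{lem:basic}, \ref{lem:upper}, and~\ref{lem:lower} together give the main result of this section.

\begin{theorem}\label{thm:formula}
A nested disjunction $\varphi$ has coherence-level at most $N(\varphi)$. If the variables $y_g$, $g\in G$, are pairwise distinct, then its coherence-level equals $N(\varphi)$.
\end{theorem}

\begin{corollary}\label{cor:sylvester}
Every nested disjunction of $n$ dependence atoms is $\lambda_n$-coherent. The formula
\[
\dep(x_1,y_1)\lor\dep(x_1x_2,y_2)\lor\dots\lor\dep(x_1\cdots x_n,y_n)
\]
has coherence-level exactly $\lambda_n$, which is at least $2^{2^{n-1}}$.
\end{corollary}
\begin{proof}
Give each occurrence of an atom its own index, so that $m_g=1$ and $N_g=d_g+1$. Order the indices by decreasing left-hand side, and let $P_j$ be the product of the first $j$ numbers $N_g$. Then $P_0=1$ and $P_{j+1}\le P_j(P_j+1)$, with equality for the displayed formula. The last claim follows from $\lambda_1=2$ and $\lambda_{n+1}\ge\lambda_n^2$.
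\end{proof}

\begin{corollary}\label{cor:two}
Let $X\subseteq Y$. The coherence-level of $\dep(X,y)\lor\dep(Y,z)$ is
\begin{enumerate}[(1.)]
\item $3$, if $X=Y$ and $y=z$;
\item $4$, if $X=Y$ and $y\ne z$, or if $y\in Y$;
\item $6$, if $X\subsetneq Y$ and $y\notin Y$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:formula} gives everything except the lower bound in (3.) when $y=z$. For that, use Example~\ref{ex:six} with $x\in Y\setminus X$ and with all variables other than $x$ and $y$ constant.
\end{proof}

\section{Incoherence}\label{sec:incoherence}

We next show that a disjunction that is not nested has arbitrarily large obstructions. The case of two atoms in~\cite{FKM} does not imply this directly, because the remaining atoms may share variables with the two incomparable ones and may absorb rows of their obstructions. We control this by averaging over renamings of the values.

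Let $n\ge1$, let $W\subseteq V$, and let $S$ be a non-empty finite team with domain $W$. Put $q=3n|S|$ and $r=3nq^{|W|}$, and rename the values in each column of $S$ so that they lie in $[q]$. Let $\Gamma=\operatorname{Sym}([q])^W$ act on rows column by column. A \emph{balanced family} for $S$ is a family of $r|\Gamma|$ teams with domain $V$, indexed by $\Gamma\times[r]$, in which the member with index $(\gamma,j)$ has restriction $\gamma(S)$ to $W$.

\begin{lemma}\label{lem:average}
Let $\chi$ be a disjunction of at most $n$ dependence atoms, and let $U$ be the union of a balanced family for $S$. Assume the following for each variable $v\notin W$:
\begin{itemize}
\item if $v$ occurs in a left-hand side of $\chi$, then $U$ is constant on $v$;
\item if $v$ is a right-hand side in $\chi$, then distinct members share no value of $v$.
\end{itemize}
Then every sub-team of $U$ that satisfies $\chi$ meets at most a third of the members.
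\end{lemma}
\begin{proof}
It suffices to show that a sub-team satisfying one atom $\dep(X,y)$ of $\chi$ meets at most a fraction $1/(3n)$ of the members. On such a sub-team, $s(y)=f(s\upharpoonright X\cap W)$ for some function $f$ on $[q]^{X\cap W}$.

If $y\notin W$, then the sub-team has at most $q^{|W|}=r/(3n)$ values of $y$, so it meets at most that many members. If $y\in W$, choose $\gamma\in\Gamma$ uniformly at random. For each $s\in S$, the row $\gamma(s)$ is uniform in $[q]^W$. Since $y\notin X$, it satisfies the equation with probability at most $1/q$. So the fraction of members that are met is at most $|S|/q=1/(3n)$.
\end{proof}

For the rest of this section, let $\varphi$ be a disjunction of $n$ atoms with two incomparable left-hand sides $X_1$ and $X_2$. Choose $a\in X_1\setminus X_2$ and $b\in X_2\setminus X_1$, and put $W=V\setminus\{a,b\}$. Sorting the atoms by the intersection of their left-hand side with $\{a,b\}$, we write
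\[
\varphi=\varphi_\emptyset\lor\psi,\qquad \psi=\varphi_a\lor\varphi_b\lor\varphi_{ab}.
\]
The disjunctions $\varphi_a$ and $\varphi_b$ are non-empty, while $\varphi_\emptyset$ and $\varphi_{ab}$ may be empty.

\begin{lemma}\label{lem:path}
The formula $\psi$ has arbitrarily large obstructions.
\end{lemma}
\begin{proof}
The team $[n+1]^V$ violates $\varphi_{ab}$, since a part that satisfies one atom contains at most a fraction $1/(n+1)$ of it. So $\varphi_{ab}$ has an obstruction, which is constant on $a$ and $b$. Let $S$ be its restriction to $W$, and define $q,r,\Gamma$ as above.

\emph{Networks.} A \emph{network} is a finite simple bipartite graph, with left and right vertices, whose edges are labelled by elements of $\Gamma$. The \emph{block} of an edge $(\alpha,\beta)$ with label $\gamma$ consists of the rows of $\gamma(S)$, extended by $a=\alpha$ and $b=\beta$. The team of a network is the union of its blocks. The obstructions of $\varphi_{ab}$ in this team are exactly the blocks.

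A left vertex can \emph{serve} a set of its edges if the union of their blocks has a sub-team that satisfies $\varphi_a$ and meets each of these blocks. For right vertices, we use $\varphi_b$. A \emph{solution} assigns each edge to one of its endpoints so that every vertex can serve the edges assigned to it. By Lemma~\ref{lem:basic}\,(3.), the team of a network satisfies $\psi$ if and only if the network has a solution.

By the same lemma, whether a vertex can serve a set of edges depends only on its side and on the multiset of their labels. It does not change when all labels are multiplied on the left by one element of $\Gamma$. Subsets of a set that can be served can be served, and so can every single edge.

\emph{Two gadgets.} Take the complete bipartite graph with a copy of $\Gamma\times[r]$ on each side, and give the edge from $(\gamma,j)$ to $(\gamma',j')$ the label $\gamma\gamma'$. The blocks at any vertex form a balanced family. By Lemma~\ref{lem:average}, each vertex can serve at most a third of its edges, so this network has no solution. We draw two conclusions.

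First, for each side there is an inclusion-minimal multiset of labels that cannot be served. Call such a multiset \emph{critical}. It has at least two elements. By multiplying its labels, we obtain a critical multiset that contains any prescribed label.

Second, take an edge-minimal network without a solution, and delete an edge, with label $\gamma$ say. The result has a solution. In none of its solutions can an endpoint of the deleted edge serve an additional edge with label $\gamma$. We call this network, with one of the two endpoints as its root, a \emph{plug} for $\gamma$. By multiplying labels, we obtain plugs for every label, with the root on either side.

\emph{The obstruction.} Given $\ell\ge1$, take a path $v_0,\dots,v_\ell$ that alternates between the sides, with edges $e_j=v_{j-1}v_j$. For $j=0,\dots,\ell$ in turn, choose a critical multiset for $v_j$. If $j>0$, one of its elements must be the label of $e_j$. If $j<\ell$, use another element as the label of $e_{j+1}$. For each remaining element $\gamma$, join $v_j$ by an edge with label $\gamma$ to the root of a fresh plug for $\gamma$.

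In a solution, all edges leading to plugs would be assigned to path vertices. Each of the $\ell+1$ path vertices would then have to leave one of its path edges to a neighbour. There are only $\ell$ path edges, so no solution exists.

If $e_j$ is deleted, there is a solution. Solve each plug, assign the edges leading to plugs to the path vertices, and assign every remaining path edge to its endpoint closer to $e_j$. Each path vertex then gets a proper part of its critical multiset.

Thus the team of this network contains an obstruction of $\psi$, and this obstruction meets the blocks of all of $e_1,\dots,e_\ell$. It has at least $\ell$ rows.
\end{proof}

\begin{theorem}\label{thm:classification}
For a disjunction $\varphi$ of $n$ dependence atoms, these conditions are equivalent:
\begin{enumerate}[(1.)]
\item $\varphi$ is nested;
\item $\varphi$ is $\lambda_n$-coherent;
\item $\varphi$ is coherent.
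\end{enumerate}
\end{theorem}
\begin{proof}
By Corollary~\ref{cor:sylvester}, we only have to show that $\varphi$ is incoherent if it is not nested. Given $\ell$, take an obstruction $H$ of $\psi$ with at least $\ell$ rows. Form a balanced family for $H\upharpoonright W$ from renamed copies of $H$, no two of which share a value of $a$ or of $b$. Let $U$ be its union.

By Lemma~\ref{lem:average}, a sub-team of $U$ that satisfies $\varphi_\emptyset$ misses some copy, and this copy violates $\psi$. Hence $U\not\models\varphi$. A sub-team with fewer than $\ell$ rows meets every copy in a proper sub-team, which satisfies $\psi$. Every left-hand side in $\psi$ contains $a$ or $b$, so the whole sub-team satisfies $\psi$ by Lemma~\ref{lem:basic}\,(3.). It therefore satisfies $\varphi$.
\end{proof}

\section{Conjunctions of disjunctions}\label{sec:krom}

We now construct, from a counter machine, a unary Krom formula whose large obstructions correspond to the accepting runs of the machine. We first encode runs by functional dependencies that apply only to rows of specified types, in the manner of conditional functional dependencies~\cite{FGJK}. Afterwards, we express the types by dependence atoms.

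\subsection{Counter machines}

A \emph{machine} has two counters and finitely many states and transitions. A transition has a source state and a target state. For each counter, it also has a test ($=0$, $>0$, or none) and an update in $\{-1,0,1\}$, where the update $-1$ requires the test $>0$. Three transitions $\theta_0,\theta_1,\theta_*$ are distinguished.

An \emph{accepting run of length $L$} is a sequence of transitions, at positions $0,\dots,L$, that starts with $\theta_0$ and ends with $\theta_*$. Each target must be the next source, and all tests must succeed when the counters start at $0$. We only consider machines in the following normal form:
\begin{itemize}
\item $\theta_0$ and $\theta_1$ have no tests, and $\theta_0$ increments both counters;
\item $\theta_1$ is the only transition that leaves the target of $\theta_0$, and $\theta_0$ is the only one that enters it;
\item no transition enters the source of $\theta_0$ or leaves the target of $\theta_*$;
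\item every accepting run has even length $L\ge4$.
\end{itemize}

\begin{lemma}\label{lem:minsky}
It is $\Sigma^0_2$-hard to decide whether the accepting runs of a machine have bounded length. For every $k$, it is $\Pi^0_1$-hard to decide whether a machine has no accepting run, even if all its accepting runs are known to have length greater than $k$.
\end{lemma}
\begin{proof}
Let $E$ be a recursively enumerable set, given by an index. By Minsky's theorem~\cite{Minsky}, we can compute a deterministic two-counter program that halts on input $2^n$ if and only if $n\in E$. Our machine sets a counter to $1$, doubles it a nondeterministic number $n$ of times, runs this program, and accepts when it halts. A short prefix and idle transitions give the normal form and make every accepting run longer than $k$. There is exactly one accepting run for each $n\in E$, and its length is at least $n$. Finiteness of $E$ is $\Sigma^0_2$-complete, and emptiness is $\Pi^0_1$-complete~\cite{Soare}.
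\end{proof}

Fix a machine $M$. The \emph{status} of a natural number is $\zero$, $\odd$, or $\even$, where $\even$ is reserved for positive numbers. A \emph{type} consists of a transition, a bit, and a status for each counter that passes the test of the transition. The bit is meant to be the parity of the position in the run. Let $Q$ be the set of types, let $F$ be the set of types with transition $\theta_*$ and bit $0$, and put
\[
q_0=(\theta_0,0,\zero,\zero),\qquad q_1=(\theta_1,1,\odd,\odd).
\]
A type $q'$ \emph{follows} a type $q$ if three conditions hold. Their bits differ. The source of the transition of $q'$ is the target of that of $q$. For each counter, the update of $q$ takes some natural number with the status in $q$ to one with the status in $q'$. Note that only $q_1$ follows $q_0$.

We use variables $c,i,x,y$, and variables $l_h,r_h,f_h$ for each counter $h\in\{1,2\}$. The variable $c$ will be constant, $i$ will identify rows, and $x$ and $y$ will link consecutive rows. Put $\link(q)=y$ if $q$ has bit $0$, and $\link(q)=x$ otherwise. The value $n$ of counter $h$ is meant to be represented by
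\begin{equation}\label{eq:counter}
l_h=\lfloor n/2\rfloor,\qquad r_h=\lceil n/2\rceil,\qquad f_h=\min(n,1).
\end{equation}
An update from $n$ to $n'$ preserves $l_h$ if $\min(n,n')$ is even, and it preserves $r_h$ if $\min(n,n')$ is odd. This parity is determined by the type $q$ that performs the update. We write $\kappa_h(q)\in\{l_h,r_h\}$ for the corresponding variable.

A \emph{typed team} is a team in which each row has been given a type. It satisfies the \emph{guarded dependency} $(P\colon a\to b)$, where $P\subseteq Q$, if its rows with types in $P$ satisfy $\dep(a,b)$. Let $\Delta$ consist of the following guarded dependencies, for $h\in\{1,2\}$.
\begin{enumerate}[(D1)]
\item For all types $q,q'$ with the same bit, possibly equal: $(\{q,q'\}\colon x\to i)$ and $(\{q,q'\}\colon y\to i)$.
\item For all types $q,q'$ with different bits: $(\{q,q'\}\colon\link(q)\to\kappa_h(q))$ if $q'$ follows $q$, and $(\{q,q'\}\colon\link(q)\to i)$ otherwise.
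\item $(P\colon l_h\to r_h)$ and $(P\colon r_h\to l_h)$, where $P$ is the set of types in which counter $h$ has status $\odd$, and the same for the complement of $P$.
\item $(P\colon c\to f_h)$, where $P$ is the set of types in which counter $h$ has status $\zero$, and the same for the complement of $P$. In addition, $(\{q_0,q_1\}\colon f_h\to i)$ and $(Q\colon r_h\to f_h)$.
\end{enumerate}

\begin{definition}
A \emph{layout} of an accepting run of length $L$ is a finite typed team in which each row has a position in $\{0,\dots,L\}$, subject to these conditions:
\begin{itemize}
\item $c$ is $0$, the values of $i$ are distinct positive integers, and the positions $0$, $1$, and $L$ occur exactly once;
\item a row at position $j$ has the $j$-th transition and the bit $j\bmod2$, and its statuses and its values~\eqref{eq:counter} are those of the counters before this transition;
\item two distinct rows that agree on $y$ have positions $j,j+1$ with $j$ even, and two that agree on $x$ have positions $j,j+1$ with $j$ odd.
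\end{itemize}
The \emph{standard layout} has one row at each position $j$, with $x=\lceil j/2\rceil$ and $y=\lfloor j/2\rfloor$.
\end{definition}

\begin{lemma}\label{lem:machine}
The set $\Delta$ has these two properties.
\begin{enumerate}[(1.)]
\item Every layout of an accepting run satisfies $\Delta$.
\item Let $\{s_0,\dots,s_L\}$ be a typed team that satisfies $\Delta$, is constant on $c$, and has $L+1$ values of $i$. Suppose that $s_j$ and $s_{j+1}$ agree on $y$ for even $j$ and on $x$ for odd $j$. If $s_0$ has type $q_0$ and $s_L$ has a type in $F$, then $M$ has an accepting run of length $L$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1.) Distinct rows that agree on $x$ or on $y$ have different bits, which gives (D1). For (D2), take two distinct rows with types in $\{q,q'\}$ that agree on $\link(q)$. Their positions are consecutive, and the earlier one has the bit of $q$. So their types are $q$ and $q'$, in this order. Hence $q'$ follows $q$, and the rows agree on $\kappa_h(q)$. Finally, (D3) and (D4) follow from~\eqref{eq:counter} and from the fact that $q_0$ and $q_1$ occur once each.

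(2.) By (D1), the bit of $s_j$ is $j\bmod2$. By (D2), each type follows the previous one. In particular, $s_1$ has type $q_1$.

Fix a counter, and drop the index $h$. Let $n_j\in\mathbb Z$ be the sum of its updates in $s_0,\dots,s_{j-1}$. By induction, $s_j$ has status $\odd$ if and only if $n_j$ is odd. By (D2), the rows $s_j$ and $s_{j+1}$ therefore agree on $l$ if $\min(n_j,n_{j+1})$ is even, and on $r$ otherwise.

We claim that $s_j$ and $s_{j'}$ agree on $l$ and $r$ whenever $j<j'$ and $n_j=n_{j'}$. By (D3), agreement on one of the two variables suffices. We use induction on $j'$. If $n_{j'-1}=n_{j'}$, then $s_{j'}$ agrees with $s_{j'-1}$ on one of them, and $s_{j'-1}$ agrees with $s_j$ on both. Otherwise, $n_{j'-1}=n_j\pm1$. So there is an $m$ with $j\le m<j'-1$, $n_m=n_j$, and $n_{m+1}=n_{j'-1}$. The steps from $m$ to $m+1$ and from $j'-1$ to $j'$ preserve the same variable $\kappa\in\{l,r\}$. With the induction hypothesis, we get
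\[
s_{j'}(\kappa)=s_{j'-1}(\kappa)=s_{m+1}(\kappa)=s_m(\kappa)=s_j(\kappa),
\]
which proves the claim.

By (D4), $f$ takes one value on the rows with status $\zero$ and one value on the others. These values differ, because $s_0$ and $s_1$ differ on $i$. Since $r$ determines $f$, the claim shows that whether $s_j$ has status $\zero$ depends only on $n_j$.

If $n_j=0$, then $s_j$ has status $\zero$, as $s_0$ does, so it does not decrement the counter. Hence no $n_j$ is negative. If $n_j>0$, then the first row with this value comes after an increment, so it does not have status $\zero$. Neither does $s_j$. Thus all statuses are correct, and all tests succeed.
\end{proof}

\subsection{Unary Krom formulas}

The disjunction $\dep(t)\lor\dep(a,w)$ says that $\dep(a,w)$ holds outside one $t$-class, but it does not say which class is exempt. However, if a team contains two rows that agree on $t$ and $a$ and differ on $w$, then their $t$-class must be the exempt one. Our formula forces every large obstruction to contain two rows that play this role for all guarded dependencies at once.

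Besides the variables of $\Delta$, we use variables $z$ and $u$, and a \emph{flag} $t_P$ for every non-empty $P\subseteq Q$. We write $p$ for the flag $t_Q$. Each instance of (C4) and (C5) below has its own fresh variable $w$. The abbreviation $\two(a,b)$ stands for $\dep(a,b)\lor\dep(a,b)$, which says that every $a$-class has at most two values of $b$. The unary Krom formula $\Phi_M$ has the following conjuncts.
\begin{enumerate}[(C1)]
\setcounter{enumi}{-1}
\item $\dep(x,i)\lor\dep(z,i)$.
\item $\dep(v,c)$ for all variables $v\ne c$, and $\dep(i,v)$ for all variables $v\ne i$. Also $\dep(z,y)$, and $\dep(p,v)$ for every $v$ that is one of $x,y,l_h,r_h,f_h$ or a flag other than $p$.
\item $\dep(c,t)\lor\dep(t,i)$ for every flag $t$.
\item $\two(z,i)$, $\two(x,p)$, $\two(p,z)$, $\two(c,u)$, and $\dep(p,i)\lor\dep(u,i)$.
\item $\dep(w,d)$, $\dep(w,u)$, and $\dep(a,w)\lor\dep(b,w)$, for each triple $(a,b,d)$ among
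\[
(t_P,t_{P'},t_{P''})\text{ with }P''\subseteq P\cup P',\qquad (x,x,t_{Q\setminus\{q_0\}}),\qquad (y,y,t_{Q\setminus F}).
\]
\item $\dep(w,b)$, $\dep(w,u)$, and $\dep(c,t_P)\lor\dep(a,w)$, for each $(P\colon a\to b)$ in $\Delta$.
\end{enumerate}

The \emph{graph} of a finite team is the multigraph whose vertices are its $x$-classes and its $z$-classes, and in which each row is an edge between its two classes. Suppose that the rows have distinct values of $i$. Then (C0) holds if and only if the edges can be mapped injectively to endpoints. By Hall's theorem, this fails exactly when some set of edges has more members than endpoints; compare \cite[Lemma~14]{FKM}.

\begin{lemma}\label{lem:sound}
If $\Phi_M$ has an obstruction $T$ with $|T|>6$, then $M$ has an accepting run of length $|T|-4$.
\end{lemma}
\begin{proof}
\emph{Step 1: $T$ violates only (C0).} Recall that $T$ is an obstruction of every conjunct that it violates. So $T$ satisfies all conjuncts that are single atoms. In particular, its rows have distinct values of $i$, and rows that differ on $c$ differ on every variable. By Lemma~\ref{lem:basic}\,(3.), $T$ is constant on $c$.

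Consider a conjunct that is a disjunction. If its two left-hand sides are equal, then $T$ satisfies it by Corollary~\ref{cor:two}. The same holds if $T$ is constant on one of the left-hand sides: on sub-teams of $T$, this side can be replaced by $\emptyset$, which makes the disjunction nested. In particular, $T$ satisfies (C2). Hence each flag has at most one value that occurs in more than one row.

Apart from (C0), every remaining disjunction has a flag $t$ as a left-hand side. Suppose that $T$ is an obstruction of it. No row is alone in its $t$-class, because such a row could be added to a split of the other rows. So $T$ is constant on $t$, and the previous paragraph gives a contradiction. Thus $T$ satisfies (C1)--(C5) and is an obstruction of (C0).

\emph{Step 2: the shape of $T$.} Let $n_x$ and $n_z$ be the numbers of $x$-classes and $z$-classes. Since $T$ is an obstruction of (C0), each of these classes has at least two rows, and Hall's theorem gives $|T|=n_x+n_z+1$. By $\two(z,i)$, every $z$-class has exactly two rows. Hence $|T|=2n_x+2$.

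By $\two(x,p)$, the flag $p$ takes at most $2n_x=|T|-2$ values. So the unique $p$-class $R$ with more than one row has at least three rows. In a split for $\dep(p,i)\lor\dep(u,i)$, at most one row of $R$ is in the first part, and the others have distinct values of $u$. By $\two(c,u)$, it follows that $|R|=3$, and that two rows $\rho,\rho'\in R$ differ on $u$.

By (C1), $R$ lies within one $x$-class. In every other $x$-class, the rows have distinct values of $p$, so there are exactly two of them. The $x$-class of $R$ therefore has four rows. Let $s_0$ be its row outside $R$. By $\two(p,z)$, two rows of $R$ form a $z$-class. Let $\rho^*$ be the third row of $R$.

After deleting this $z$-class, all vertices of the graph have degree two. The graph is connected by Lemma~\ref{lem:basic}\,(3.), and it remains so after the deletion. So the remaining rows form a single cycle $s_0,s_1,\dots,s_L,\rho^*$, where $L=|T|-4$. Here $s_j$ and $s_{j+1}$ agree on $z$ for even $j$ and on $x$ for odd $j$, and $s_L$ agrees with $\rho^*$ on $z$. Rows that agree on $z$ also agree on $y$.

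\emph{Step 3: the types.} By (C1), $R$ is constant on all flags and on all variables of $\Delta$ other than $i$. Call a row \emph{null} on such a variable if it agrees with $R$ on it.

Let $(a,b,d)$ be a triple from (C4). A row $s$ that is null on $a$ and $b$ is also null on $d$. Otherwise, the rows $s,\rho,\rho'$ would agree on $a$ and $b$ and have three different values of $w$, which violates $\dep(a,w)\lor\dep(b,w)$.

No $s_j$ is null on $t_Q=p$. By repeated use of the triples $(t_P,t_{P'},t_{P\cup P'})$, there is a $q\in Q$ such that $s_j$ is not null on $t_{\{q\}}$. Choose one such $q$ as the type of $s_j$. By the triples $(t_P,t_P,t_{\{q\}})$, a row whose type lies in $P$ is not null on $t_P$. Since $s_0$ is null on $x$, it is null on $t_{Q\setminus\{q_0\}}$, so its type is $q_0$. Since $s_L$ is null on $y$, its type lies in $F$ by the same argument.

Finally, let $(P\colon a\to b)$ be in $\Delta$, and take a split of $T$ for $\dep(c,t_P)\lor\dep(a,w)$. The rows $\rho$ and $\rho'$ agree on $a$ and differ on $w$, so one of them is in the first part. All rows in that part are then null on $t_P$. Hence all rows with types in $P$ are in the second part. They satisfy $\dep(a,w)$, and so also $\dep(a,b)$. Thus $\{s_0,\dots,s_L\}$ satisfies $\Delta$, and Lemma~\ref{lem:machine}\,(2.) applies.
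\end{proof}

For the converse, we turn a layout into a team for $\Phi_M$, called its \emph{extension}. Let $s_0$ and $s_L$ be the rows at positions $0$ and $L$. In the layout, $s_0$ is alone in its $x$-class, and $s_L$ is alone in its $y$-class.
\begin{itemize}
\item Add three rows $\rho_1,\rho_2,\rho_3$ with distinct new values of $i$, with $x=s_0(x)$ and $y=s_L(y)$, and with $c=l_h=r_h=f_h=0$.
\item Put $z=y$, except that $\rho_1$ and $\rho_2$ share a new value of $z$.
\item Put $u=1$ on $\rho_1$ and $u=0$ elsewhere.
\item Put $t_P=i$ on the rows of the layout with types in $P$, and $t_P=0$ on all other rows.
\item Let $w$ be the pair of values $(d,u)$ in (C4), and the pair $(b,u)$ in (C5).
\end{itemize}

\begin{lemma}\label{lem:complete}
The extension of a layout satisfies (C1)--(C5). The extension of the standard layout of an accepting run of length $L$ is an obstruction of $\Phi_M$ with $L+4$ rows.
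\end{lemma}
\begin{proof}
The single atoms and the four formulas $\two(\cdot,\cdot)$ in (C3) hold by construction. For $\dep(p,i)\lor\dep(u,i)$, take $\{\rho_1,\rho_2\}$ as the second part. For (C2) and (C5), let the first part consist of the rows on which the flag is $0$. In (C2), the other rows have distinct values of the flag. In (C5), they have types in $P$ and $u=0$, so they satisfy $\dep(a,w)$ by Lemma~\ref{lem:machine}\,(1.).

For a triple $(t_P,t_{P'},t_{P''})$ in (C4), let the first part consist of $\rho_1$ and the rows with $t_P\ne0$. These rows have distinct values of $t_P$. If two distinct rows of the second part agree on $t_{P'}$, then both have $t_P=t_{P'}=u=0$, and hence $w=(0,0)$. For the other two triples, note that the only $x$-class with more than two rows is $\{\rho_1,\rho_2,\rho_3,s_0\}$, and the only such $y$-class is $\{\rho_1,\rho_2,\rho_3,s_L\}$. The respective flag $d$ is $0$ on these classes, so $w$ takes two values on them.

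For the standard layout, the graph of the extension consists of two cycles with one common vertex. One is formed by $\rho_1,\rho_2$, and the other by the remaining rows. This graph has more edges than vertices, so (C0) fails. Deleting any edge leaves only one cycle, and then (C0) holds.
\end{proof}

\begin{lemma}\label{lem:parity}
If $M$ has arbitrarily long accepting runs, then $\MC(\Phi_M)$ is not in $\ACzero$.
\end{lemma}
\begin{proof}
Take the standard layout of an accepting run of length $L$, and add a second row at each of the positions $2,\dots,L-1$. Link the new rows to one another in the same way as the old ones, but with new values of $x$ and $y$. Now let bits $\beta_2,\dots,\beta_{L-2}$ be given. Whenever $\beta_j=1$, exchange between the two rows at position $j+1$ the values of the variable that links them to position $j$. The result is a layout, so its extension satisfies (C1)--(C5).

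If the number of exchanges is even, then the graph of the extension again contains two cycles with a common vertex, and (C0) fails. If it is odd, then $\rho_1,\rho_2$ form the only cycle, and (C0) holds. The team has $O(L)$ rows and values, and each row depends on at most one bit. So $\ACzero$ circuits for $\MC(\Phi_M)$ would give circuits of constant depth and polynomial size for parity on infinitely many input lengths. This is impossible, since circuits of any fixed depth for the parity of $m$ bits need size $2^{m^{\Omega(1)}}$ for all large $m$~\cite{Hastad}.
\end{proof}

\begin{theorem}\label{thm:krom}
For unary Krom formulas $\varphi$, we have:
\begin{enumerate}[(1.)]
\item For every fixed $k\ge6$, deciding whether $\varphi$ is $k$-coherent is $\Pi^0_1$-complete.
\item Deciding whether $\varphi$ is coherent is $\Sigma^0_2$-complete.
\item Deciding whether $\MC(\varphi)$ is first-order definable is $\Sigma^0_2$-complete.
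\item If $g$ is computable from the halting problem, then there are an $n$ and a coherent $\varphi$ with $n$ conjuncts whose coherence-level exceeds $g(n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The formula $\Phi_M$ is computable from $M$. By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, the sizes greater than $6$ of its obstructions are exactly the numbers $L+4$, where $L$ is the length of an accepting run. With Lemmas~\ref{lem:basic} and~\ref{lem:minsky}, this proves (1.) and (2.).

By Proposition~\ref{prop:fo} and Lemma~\ref{lem:parity}, $\MC(\Phi_M)$ is first-order definable if and only if the accepting runs of $M$ have bounded length. This gives hardness in (3.). The problem is in $\Sigma^0_2$, since it asks for a sentence that is correct on all finite inputs.

If (4.) failed for $g$, then a formula with $n$ conjuncts would be coherent if and only if it is $g(n)$-coherent. The latter can be decided with an oracle for the halting problem, which contradicts (2.).
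\end{proof}

\section{Arbitrary quantifier-free formulas}

With first-order literals, types can be expressed directly, and the bound $k\ge6$ drops to $k\ge2$. For $k=1$, we use a Ramsey argument of the kind employed by Klin et al.~\cite{KKOT} for infinite constraint satisfaction problems. It rests on the following result, in which a copy is an isomorphic induced substructure.

\begin{proposition}[\cite{AH,NR}]\label{prop:nr}
Let $\mathcal A$ and $\mathcal B$ be finite linearly ordered structures over a finite relational vocabulary, and let $r\ge1$. There is a finite linearly ordered structure $\mathcal C$ such that every $r$-colouring of the copies of $\mathcal A$ in $\mathcal C$ is constant on those inside some copy of $\mathcal B$.
\end{proposition}

\begin{theorem}\label{thm:allk}
For quantifier-free formulas over relational vocabularies, we have:
\begin{enumerate}[(1.)]
\item For every fixed $k\ge2$, deciding $k$-coherence is $\Pi^0_1$-complete. This holds even if equalities and negated equalities are the only first-order literals.
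\item $1$-coherence is decidable.
\end{enumerate}
\end{theorem}
\begin{proof}
(1.) Given a machine $M$, add to the variables of $\Delta$ a variable $e$ and variables $e_q$ for $q\in Q$. A row has type $q$ if $q$ is the only element of $Q$ for which it satisfies $e_q=e$. For $P\subseteq Q$, let $\tau_P$ be a quantifier-free first-order formula saying that the row has a type in $P$, and let $\bar\tau_P$ be its negation. Both are taken in negation normal form. Let $\Psi_M$ be the conjunction of
\[
\tau_Q\ \land\ \dep(c)\ \land\bigwedge_{v\ne i}\dep(i,v)\ \land\bigwedge_{(P\colon a\to b)\in\Delta}\bigl(\bar\tau_P\lor\dep(a,b)\bigr)
\]
and
\[
\chi=\bigl(\bar\tau_{\{q_0\}}\land\dep(x,i)\bigr)\lor\bigl(\bar\tau_F\land\dep(y,i)\bigr).
\]
The first of these formulas is $2$-coherent, so an obstruction $T$ of $\Psi_M$ with more than two rows satisfies it. Thus $T$ is a typed team that satisfies $\Delta$ and violates $\chi$. By (D1), every $x$-class and every $y$-class has at most one row with each bit.

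The \emph{successor} of a row of type $q$ is the other row in its $\link(q)$-class, if there is one. Call a row \emph{reachable} if it is obtained from a row of type $q_0$ by taking successors zero or more times. Suppose that no reachable row has a type in $F$. Send each reachable row to the disjunct of $\chi$ that belongs to its link, and every other row to the opposite disjunct. Rows of type $q_0$ then go to the $y$-disjunct, and rows with types in $F$ go to the $x$-disjunct. A dependence atom of $\chi$ could only be violated by a reachable row and its unreachable successor, and there is no such pair. So $T\models\chi$, a contradiction.

Hence there is a shortest sequence $s_0,\dots,s_L$ of successors from a row of type $q_0$ to a row with a type in $F$. By Lemma~\ref{lem:machine}\,(2.), $M$ has an accepting run of length $L$. These rows already violate $\chi$. Indeed, $s_0$ must go to the $y$-disjunct, then $s_1$ to the $x$-disjunct, and so on, until $s_L$ must go to the $y$-disjunct, which excludes it. Therefore $|T|=L+1$.

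Conversely, take the standard layout of an accepting run of length $L$, with its types encoded by $e$ and the $e_q$. It satisfies the first formula by Lemma~\ref{lem:machine}\,(1.), and it violates $\chi$ as just shown. In a proper sub-team, no row with a type in $F$ is reachable, so $\chi$ holds. Thus the sizes greater than $2$ of the obstructions of $\Psi_M$ are exactly the numbers $L+1$, and Lemma~\ref{lem:minsky} applies.

(2.) Let $\varphi$ have $n$ variables, and restrict the vocabulary to the symbols in $\varphi$. A \emph{choice} selects one side of each occurrence of $\lor$. It \emph{activates} those occurrences of literals and dependence atoms that lie on the selected side of every disjunction above them. By induction on $\varphi$, a team satisfies $\varphi$ if and only if its rows can be given choices such that
\begin{itemize}
\item each row satisfies its active literals, and
\item any two rows satisfy each occurrence of a dependence atom that is active for both.
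\end{itemize}
Call such an assignment of choices \emph{valid}, and call a row $s$ \emph{good} if $\{s\}\models\varphi$. By Lemma~\ref{lem:basic}, $\varphi$ is $1$-coherent if and only if, in every finite structure, the team of all good rows has a valid assignment.

In a linearly ordered structure, the \emph{diagram} of a row is the set of first-order atomic formulas that it satisfies, including equalities and order comparisons. There are finitely many diagrams. We claim that $\varphi$ is $1$-coherent if and only if some map from diagrams to choices gives a valid assignment to the good rows of every ordered structure with at most $2n$ elements. This condition can be checked by exhaustive search.

Suppose that such a map exists. Given a finite structure, order it arbitrarily and apply the map. Each requirement involves at most two rows, and hence a substructure with at most $2n$ elements. So the assignment is valid.

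Conversely, suppose that $\varphi$ is $1$-coherent. Let $\mathcal B$ be a finite ordered structure that contains a copy of every ordered structure with at most $2n$ elements. The rows with a given diagram correspond bijectively to the copies of one ordered structure. By applying Proposition~\ref{prop:nr} once for each diagram, we obtain a structure $\mathcal C$ with the following property: for every assignment of choices to its rows, there is a copy of $\mathcal B$ in which the choice depends only on the diagram. Take a valid assignment for the good rows of $\mathcal C$, and extend it arbitrarily to the other rows. Its restriction to such a copy of $\mathcal B$ gives the required map.
\end{proof}

\section{Outlook}

A single disjunction of dependence atoms is coherent exactly when it is nested, and its coherence-level is then at most doubly exponential in the number of atoms. For conjunctions, both the effective criterion and the computable bound are lost. Several questions remain.
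\begin{enumerate}
\item What is the exact coherence-level of a nested disjunction in which distinct atoms share a right-hand side? Corollary~\ref{cor:two} settles this for two atoms, but in general Theorem~\ref{thm:formula} gives only an upper bound. A natural first case is $\bigvee_{j\le n}\dep(x_1\cdots x_j,y)$.
\item What is the least $k$ for which $k$-coherence of unary Krom formulas is undecidable? By Theorems~\ref{thm:krom} and~\ref{thm:allk}, it lies between $2$ and $6$.
\item The number of disjunctions in $\Phi_M$ grows with $M$. Does coherence remain undecidable for some fixed number of disjunctions of two atoms, together with arbitrarily many functional dependencies?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AH} F.~G. Abramson and L.~A. Harrington. Models without indiscernibles. \emph{J. Symb. Log.}, 43(3):572--600, 1978.

\bibitem{Alon} N.~Alon. An extremal problem for sets with applications to graph theory. \emph{J. Combin. Theory Ser.~A}, 40(1):82--89, 1985.

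\bibitem{Aspects} T.~Barlag, N.~Fr\"ohlich, M.~Hannula, P.~G. Kolaitis, Juha Kontinen, A.~Meier, and J.~V\"a\"an\"anen. Aspects of coherence in dependence logic. arXiv:2605.31269, 2026.

\bibitem{Bollobas} B.~Bollob\'as. On generalized graphs. \emph{Acta Math. Acad. Sci. Hungar.}, 16:447--452, 1965.

\bibitem{FGJK} W.~Fan, F.~Geerts, X.~Jia, and A.~Kementsietsidis. Conditional functional dependencies for capturing data inconsistencies. \emph{ACM Trans. Database Syst.}, 33(2), 2008.

\bibitem{FKM} N.~Fr\"ohlich, P.~G. Kolaitis, and A.~Meier. Disjunctions of two dependence atoms. arXiv:2508.16146, 2025.

\bibitem{GMSV} H.~Gaifman, H.~Mairson, Y.~Sagiv, and M.~Y. Vardi. Undecidable optimization problems for database logic programs. \emph{J. ACM}, 40(3):683--713, 1993.

\bibitem{Hastad} J.~H{\aa}stad. Almost optimal lower bounds for small depth circuits. In \emph{Proc.\ STOC}, pages 6--20, 1986.

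\bibitem{KKOT} B.~Klin, E.~Kopczy\'nski, J.~Ochremiak, and S.~Toru\'nczyk. Locally finite constraint satisfaction problems. In \emph{Proc.\ LICS}, 2015.

\bibitem{Kontinen} Jarmo Kontinen. Coherence and computational complexity of quantifier-free dependence logic formulas. \emph{Studia Logica}, 101(2):267--291, 2013.

\bibitem{LKW} E.~Livshits, B.~Kimelfeld, and J.~Wijsen. Counting subset repairs with functional dependencies. \emph{J. Comput. Syst. Sci.}, 117:154--164, 2021.

\bibitem{Minsky} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{NR} J.~Ne\v{s}et\v{r}il and V.~R\"odl. Partitions of finite relational and set systems. \emph{J. Combin. Theory Ser.~A}, 22(3):289--312, 1977.

\bibitem{Soare} R.~I. Soare. \emph{Recursively Enumerable Sets and Degrees}. Springer, 1987.

\bibitem{Vaananen} J.~V\"a\"an\"anen. \emph{Dependence Logic: A New Approach to Independence Friendly Logic}. Cambridge University Press, 2007.

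\end{thebibliography}
\end{document}
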